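\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\St}{\mathfrak{S}(\mathscr{H})}
\newcommand{\Cs}{\mathscr{C}_\ast}
\newcommand{\Nb}{\mathscr{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title{\LARGE \bf A Short Proof of a Lyapunov Criterion for Invariant
Quantum States, with a Correction to Its Asymptotic Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we revisit the Lyapunov criterion of Emzir, Petersen and
Woolley for uniformly continuous quantum dynamical semigroups. The criterion
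uses a bounded observable whose eigenvalues form an increasing sequence and
whose expectation is smallest on the invariant set. We give short proofs of
its Lyapunov and exponential stability statements under the original
hypotheses, in any dimension and with explicit global bounds. Its asymptotic
stability statement is false in infinite dimension, as we show by an example.
Under the hypothesis of that statement, we prove that a trajectory approaches
the invariant set exactly when it has a cluster point in trace norm. This
gives the original statement in finite dimension.
\end{abstract}

\section{INTRODUCTION}
There are two ways to study the stability of an invariant state of an open
quantum system. One treats the master equation as a general dynamical system
and traps its trajectories in the sublevel sets of a Lyapunov function, as in
classical control theory \cite{Khalil}. The other uses the fact that the
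evolution is linear and positive.

The second approach is well developed in finite dimension. Invariant sets are
stable because the evolution contracts the trace norm \cite{AT}. Benoist,
Pellegrini and Ticozzi \cite{BPT} obtain exponential convergence to an
attractive subspace from a linear Lyapunov function and Gronwall's inequality.
In infinite dimension, Pan et al.\ \cite{Pan} prove an invariance principle,
but their Lyapunov operator has to be coercive, and hence unbounded.

Emzir, Petersen and Woolley \cite[Theorem 1]{EPW} follow the first approach
with a bounded Lyapunov operator $V$. Their theorem states that three
conditions on the generator of $V$ imply, respectively, Lyapunov, asymptotic
and exponential stability in trace norm. Its proof uses two auxiliary lemmas,
nested sublevel sets, a monotone sequence argument and quantum stochastic
calculus. The lemmas are proved in the longer article \cite{EWP}, where the
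criterion reappears as Theorem 10.

Our aim is to obtain this criterion from linearity. Mixing a state with an
invariant state turns the local hypotheses into global ones. Splitting a
difference of states into its positive and negative parts then turns a bound
that is uniform over states into a bound proportional to the initial distance.
These two observations prove the first and third statements at full strength.

We do not prove the second statement as printed, because it is false in
infinite dimension; see Example \ref{ex:counter}. We know of no earlier mention
of this failure. We prove the statement in finite dimension, and in general we
characterize the trajectories for which its conclusion holds.

\subsection{Notation}
We write $\St$ for the set of density operators, or states, on a Hilbert space
$\Hs$, and $1$ for the identity. The trace, Hilbert--Schmidt and operator norms
are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Limits and
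neighborhoods in $\St$ refer to $\|\cdot\|_1$, for which $\St$ is complete.

\section{Preliminaries}
An open quantum system with bounded Hamiltonian $\mathbb{H}$ and bounded
coupling operators $\mathbb{L}_k$ has the generator
\begin{equation*}
\LL(A)=i[\mathbb{H},A]+\sum_k\Big(\mathbb{L}_k^\ast A\mathbb{L}_k
-\tfrac12\{\mathbb{L}_k^\ast\mathbb{L}_k,A\}\Big),
\end{equation*}
where $\{A,B\}=AB+BA$. A state $\rho$ evolves as $\rho_t=\mathcal{S}_t(\rho)$,
where $\mathcal{S}_t$ is the predual of $e^{t\LL}$. As in \cite{EPW}, the
semigroup is uniformly continuous. The maps $\mathcal{S}_t$ are linear,
positive and trace preserving, and every bounded $A$ satisfies
\begin{equation}\label{eq:der}
\frac{d}{dt}\tr(A\rho_t)=\tr(\LL(A)\rho_t).
\end{equation}

\section{Quantum Dynamical Semigroups and Their Contractivity}
A state $\rho_\ast$ is \emph{invariant} if $\mathcal{S}_t(\rho_\ast)=\rho_\ast$
for all $t\ge0$. In that case $\tr(\LL(A)\rho_\ast)=0$ by \eqref{eq:der}. A
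\emph{cluster point} of a trajectory is the limit of a sequence $\rho_{t_n}$
with $t_n\to\infty$. We will need the following standard fact.

\begin{proposition}\label{prop:split}
Let $\Phi$ be a linear map on the trace class with $\|\Phi(\sigma)\|_1\le c$
for all $\sigma\in\St$. Then $\|\Phi(X)\|_1\le c\|X\|_1$ for every self-adjoint
trace-class $X$. In particular, $\|\rho_t-\rho_\ast\|_1$ is non-increasing in
$t$ whenever $\rho_\ast$ is invariant.
\end{proposition}
\begin{proof}
The positive and negative parts $X_\pm$ of $X$ are multiples of states, so
$\|\Phi(X)\|_1\le c\tr X_++c\tr X_-=c\|X\|_1$. For the last claim, take
$\Phi=\mathcal{S}_s$, $c=1$ and $X=\rho_t-\rho_\ast$.
\end{proof}

\section{Lyapunov Stability Criterion for a Set of Invariant Density Operators}
In this section, $\Cs$ is a non-empty set of invariant states, $\Nb\ne\Cs$ is a
neighborhood of $\Cs$ in $\St$, and
$d(\rho,\Cs)=\inf_{\rho_\ast\in\Cs}\|\rho-\rho_\ast\|_1$. The stability notions
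are those of \cite{EPW}.

\begin{definition}\label{def:stab}
The set $\Cs$ is
\begin{enumerate}
\item \emph{Lyapunov stable} if $\sup_{t\ge0}d(\rho_t,\Cs)\to0$ as
$d(\rho,\Cs)\to0$;
\item \emph{locally asymptotically stable} if it is Lyapunov stable and, for
some $\delta>0$, $d(\rho_t,\Cs)\to0$ whenever $d(\rho,\Cs)<\delta$;
\item \emph{locally exponentially stable} if, for some
$\beta,\lambda,\delta>0$, we have
$d(\rho_t,\Cs)\le\beta e^{-\lambda t}d(\rho,\Cs)$ whenever $t\ge0$ and
$d(\rho,\Cs)<\delta$.
\end{enumerate}
The last two properties are \emph{global} if they hold for all $\rho\in\St$.
\end{definition}

The Lyapunov operator is a bounded self-adjoint operator with spectral
decomposition
\begin{equation}\label{eq:spec}
V=\sum_{i\ge0}p_iP_i,\qquad p_0<p_1<\cdots,
\end{equation}
where the sum may be finite and the projections $P_i\ne0$ may have any rank.
This is the ``non decreasing spectrum'' assumption of \cite{EPW}, with equal
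eigenvalues grouped together, as spelled out in \cite[Section 3]{EWP}. As in
\cite{EPW}, we also assume that
\begin{equation}\label{eq:min}
\tr(V\rho)>V_\ast:=\sup_{\rho_\ast\in\Cs}\tr(V\rho_\ast),
\quad\forall\rho\in\St\setminus\Cs.
\end{equation}
The conditions proposed there for asymptotic and exponential stability are,
respectively,
\begin{equation}\label{eq:strict}
\tr(\LL(V)\rho)<0,\quad\forall\rho\in\Nb\setminus\Cs,
\end{equation}
and, for some $\gamma>0$ and $\zeta\in\mathbb{R}$,
\begin{equation}\label{eq:exp}
\tr(\LL(V)\rho)\le-\gamma\tr(V\rho)+\zeta<0,
\quad\forall\rho\in\Nb\setminus\Cs.
\end{equation}
Notice that \eqref{eq:exp} implies \eqref{eq:strict}.

Since $\LL(1)=0$, we may replace $V$ by $V-p_01$ and $\zeta$ by
$\zeta-\gamma p_0$. Hence we take $p_0=0$ from now on. With $P=P_0$ and
$Q=1-P$, we have
\begin{equation}\label{eq:gap}
p_1Q\le V\le\|V\|_\infty Q.
\end{equation}
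In particular, a state has $\tr(V\rho)=0$ exactly when $\rho=P\rho P$. Before
proving the criterion, we remove the neighborhood $\Nb$ from the hypotheses.

\begin{lemma}\label{lem:mix}
Assume \eqref{eq:spec}--\eqref{eq:strict}. Then
$\Cs=\{\rho\in\St:\rho=P\rho P\}$, and $\tr(\LL(V)\sigma)<0$ for every state
$\sigma\notin\Cs$. If \eqref{eq:exp} holds, then $\LL(V)\le-\gamma V$.
\end{lemma}
\begin{proof}
Since $V_\ast\ge0$, \eqref{eq:min} puts every state with $\tr(V\rho)=0$ in
$\Cs$. Fix such a state $\omega$. For $\sigma\in\St$ and $0<\epsilon\le1$, the
mixture $\sigma^\epsilon=(1-\epsilon)\omega+\epsilon\sigma$ satisfies
\begin{equation}\label{eq:scale}
\begin{aligned}
\tr(V\sigma^\epsilon)&=\epsilon\tr(V\sigma),\\
\tr(\LL(V)\sigma^\epsilon)&=\epsilon\tr(\LL(V)\sigma).
\end{aligned}
\end{equation}
First take $\sigma\in\Nb\setminus\Cs$. The second line is negative, so
$\sigma^\epsilon$ is not invariant, and \eqref{eq:min} gives
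$V_\ast<\epsilon\tr(V\sigma)$ for every $\epsilon$. Hence $V_\ast=0$, which
identifies $\Cs$.

Now take any $\sigma\notin\Cs$. Then $\tr(V\sigma^\epsilon)>0$, so
$\sigma^\epsilon\in\Nb\setminus\Cs$ for small $\epsilon$. By \eqref{eq:scale},
condition \eqref{eq:strict} gives $\tr(\LL(V)\sigma)<0$, and condition
\eqref{eq:exp} gives
\begin{equation*}
\epsilon\tr(\LL(V)\sigma)\le-\gamma\epsilon\tr(V\sigma)+\zeta<0.
\end{equation*}
Letting $\epsilon\to0$ forces $\zeta=0$. Therefore
$\tr(\LL(V)\sigma)\le-\gamma\tr(V\sigma)$. This also holds for $\sigma\in\Cs$,
where both sides vanish.
\end{proof}

The following theorem is our main result. Parts 1) and 3) contain the
corresponding parts of \cite[Theorem 1]{EPW}, and part 2) corrects the
remaining one.

\begin{theorem}\label{thm:main}
Let $V$ be bounded and satisfy \eqref{eq:spec} and \eqref{eq:min}, normalized
so that $p_0=0$. The following hold for all $\rho\in\St$ and $t\ge0$.
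\begin{enumerate}
\item We have $d(\rho_t,\Cs)\le d(\rho,\Cs)$. Thus $\Cs$ is Lyapunov stable,
with no condition on $\LL(V)$.
\item If \eqref{eq:strict} holds, then $d(\rho_t,\Cs)\to0$ if and only if the
trajectory of $\rho$ has a cluster point. In particular, $\Cs$ is then globally
asymptotically stable if $\dim\Hs<\infty$.
\item If \eqref{eq:exp} holds, then, with $\beta=3\sqrt{\|V\|_\infty/p_1}$,
\begin{equation}\label{eq:rate}
d(\rho_t,\Cs)\le\beta e^{-\gamma t/2}\,d(\rho,\Cs).
\end{equation}
Thus $\Cs$ is globally exponentially stable.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, Proposition \ref{prop:split} gives
$\|\rho_t-\rho_\ast\|_1\le\|\rho-\rho_\ast\|_1$, and we take the infimum over
$\rho_\ast\in\Cs$.

For the second part, Lemma \ref{lem:mix} and \eqref{eq:der} show that
$\tr(V\rho_t)$ is non-increasing, so it has a limit $\ell\ge0$. If
$\rho_{t_n}\to\sigma$ with $t_n\to\infty$, then
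$\tr(V\sigma_s)=\lim_n\tr(V\rho_{t_n+s})=\ell$ for all $s\ge0$. Hence
$\tr(\LL(V)\sigma)=0$, and $\sigma\in\Cs$ by Lemma \ref{lem:mix}. Since
$\|\rho_t-\sigma\|_1$ is non-increasing, it tends to zero. Conversely,
Proposition \ref{prop:split} and the triangle inequality give
$\|\rho_s-\rho_t\|_1\le2d(\rho_t,\Cs)$ for $s\ge t$. So if
$d(\rho_t,\Cs)\to0$, the trajectory is Cauchy and converges. In finite
dimension $\St$ is compact, and a cluster point always exists.

For the third part, fix $\omega\in\Cs$ and define the linear map
\begin{equation*}
\mathcal{R}(X)=QX+PXQ-\tr(QX)\,\omega.
\end{equation*}
By Lemma \ref{lem:mix}, $\mathcal{R}$ vanishes on $\Cs$, and for every state
$\sigma$,
\begin{equation}\label{eq:retract}
\sigma-\mathcal{R}(\sigma)=P\sigma P+\tr(Q\sigma)\,\omega\in\Cs.
\end{equation}
Put $q=\tr(Q\sigma)\le1$. The Cauchy--Schwarz inequality gives
$\|\sigma Q\|_1=\|Q\sigma\|_1\le\|Q\sqrt\sigma\|_2\|\sqrt\sigma\|_2=\sqrt q$.
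Hence, by \eqref{eq:gap},
\begin{equation}\label{eq:gentle}
\|\mathcal{R}(\sigma)\|_1\le2\sqrt q+q\le3\sqrt{\tr(V\sigma)/p_1}.
\end{equation}
Since $\LL(V)\le-\gamma V$, \eqref{eq:der} gives
$\tr(V\sigma_t)\le e^{-\gamma t}\|V\|_\infty$. Therefore
$\|\mathcal{R}\mathcal{S}_t(\sigma)\|_1\le\beta e^{-\gamma t/2}$ for every
state $\sigma$. Now use \eqref{eq:retract}, and then Proposition
\ref{prop:split} with $\Phi=\mathcal{R}\mathcal{S}_t$. For any
$\rho_\ast\in\Cs$,
\begin{align*}
d(\rho_t,\Cs)\le\|\mathcal{R}(\rho_t)\|_1
&=\|\mathcal{R}\mathcal{S}_t(\rho-\rho_\ast)\|_1\\
&\le\beta e^{-\gamma t/2}\|\rho-\rho_\ast\|_1.
\end{align*}
Taking the infimum over $\rho_\ast$ proves \eqref{eq:rate}.
\end{proof}

\begin{remark}
Several ingredients are known. Part 1) is the contraction argument recalled in
\cite{AT}, and the sufficiency in part 2) is LaSalle's argument \cite{Khalil}.
Inequality \eqref{eq:gentle} is a form of Winter's gentle measurement lemma
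\cite{Winter}, and it replaces the quadratic lower bound of
\cite[Lemma 8]{EWP}. The Gronwall step and the halved rate appear in finite
dimension in \cite[Lemma 2.7, Corollary 1.4]{BPT}. The identification of $\Cs$
with the ground states of $V$ is \cite[Lemma 7]{EWP}, whose proof also mixes
states. A passage from local to global asymptotic stability is given in
\cite[Theorem 11]{EWP}.
\end{remark}

\begin{remark}
The proof of exponential stability in \cite{EPW} relies on the asymptotic
statement, whereas ours does not. Moreover, it ends with a bound on
$d(\rho_t,\Cs)^2$ by a multiple of $(\tr(V\rho)-\zeta/\gamma)e^{-\gamma t}$.
For $\rho=\sigma^\epsilon$, this bounds $d(\rho_t,\Cs)$ by a quantity of order
$\sqrt\epsilon$, while Definition \ref{def:stab} requires order $\epsilon$.
Applying Proposition \ref{prop:split} to $\mathcal{R}\mathcal{S}_t$ closes this
gap.
\end{remark}

\begin{remark}
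If $Q$ has finite rank, then \eqref{eq:strict} already gives global exponential
stability; compare \cite[Theorem 3.2]{MA}. Indeed, by Lemma \ref{lem:mix}, the
operator $-\LL(V)$ is positive with kernel $P\Hs$. Hence
$-\LL(V)\ge cQ\ge cV/\|V\|_\infty$ for some $c>0$, and \eqref{eq:exp} holds
with $\gamma=c/\|V\|_\infty$ and $\zeta=0$.
\end{remark}

\subsection{Examples}
The first example shows that \eqref{eq:strict} does not imply local asymptotic
stability in infinite dimension. The second shows that the rate in
\eqref{eq:rate} is optimal.

\begin{example}\label{ex:counter}
We write the classical gambler's ruin chain as a quantum system. Let $\Hs$ have
the orthonormal basis $\{|n\rangle\}_{n\ge0}$, let $\mathbb{H}=0$, and take the
bounded coupling operators
\begin{equation*}
\mathbb{L}_1=\sum_{n\ge1}\kb{n-1}{n},\qquad
\mathbb{L}_2=\sqrt2\sum_{n\ge1}\kb{n+1}{n}.
\end{equation*}
Both annihilate $|0\rangle$, so $\omega=\kb00$ is invariant. With $Q=1-\omega$,
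we have $\mathbb{L}_1^\ast\mathbb{L}_1=Q$ and
$\mathbb{L}_2^\ast\mathbb{L}_2=2Q$. For $0<r<1$, the operator
$D_r=\sum_{n\ge0}r^n\kb nn$ satisfies
\begin{equation}\label{eq:Dr}
\LL(D_r)=(r^{-1}+2r-3)\,QD_r.
\end{equation}

Choose $V=1-D_{1/4}$, $\Cs=\{\omega\}$ and $\Nb=\St$. The eigenvalues
$1-4^{-n}$ of $V$ are simple and strictly increasing, so \eqref{eq:spec} and
\eqref{eq:min} hold. By \eqref{eq:Dr}, every state $\rho\ne\omega$ satisfies
\begin{equation*}
\tr(\LL(V)\rho)=-\frac32\sum_{n\ge1}4^{-n}\langle n|\rho|n\rangle<0.
\end{equation*}
Thus \eqref{eq:strict} holds, and $\omega$ is the only invariant state.

However, \eqref{eq:Dr} also gives $\LL(D_{1/2})=0$, so $\tr(D_{1/2}\rho_t)$ is
constant. For $0<\epsilon\le1$, the state
$\rho=(1-\epsilon)\omega+\epsilon\kb11$ is at distance $2\epsilon$ from
$\omega$. Since $\|D_{1/2}\|_\infty=1$,
\begin{equation*}
d(\rho_t,\Cs)\ge\tr\big(D_{1/2}(\omega-\rho_t)\big)=\epsilon/2,
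\quad\forall t\ge0.
\end{equation*}
Hence $\Cs$ is not locally asymptotically stable. This contradicts the second
part of \cite[Theorem 1]{EPW} and of \cite[Theorem 10]{EWP}.

The proof in \cite{EPW} selects a state $\rho_c$ with
$\tr(V\rho_c)=\lim_t\tr(V\rho_t)$ and then treats it as a cluster point of the
trajectory. By Theorem \ref{thm:main}, the trajectory above has no cluster
point.
\end{example}

\begin{example}
Consider a qubit with $\mathbb{H}=0$, $\mathbb{L}=\sqrt\gamma\,\kb01$,
$V=\kb11$ and $\Cs=\{\kb00\}$. Then $\LL(V)=-\gamma V$, so \eqref{eq:exp} holds
with $\zeta=0$. The observable $A=\kb01+\kb10$ satisfies $\LL(A)=-\gamma A/2$.
For $\rho=(1+A)/2$ we obtain
$d(\rho_t,\Cs)\ge\tr(A\rho_t)=e^{-\gamma t/2}$.
\end{example}

\section{Conclusion}
In this article, we have derived the Lyapunov and exponential parts of the
criterion of \cite{EPW} from linearity and positivity, under their original
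hypotheses and with global bounds. We have also shown that the asymptotic part
holds in finite dimension and fails in general. Under its hypothesis, the
trajectories that approach the invariant set are exactly those with a cluster
point.

\begin{thebibliography}{9}
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall,
2002.
\bibitem{AT} C. Altafini and F. Ticozzi, ``Modeling and control of quantum
systems: An introduction,'' \emph{IEEE Trans. Automat. Control}, vol. 57, 2012;
arXiv:1210.7127.
\bibitem{BPT} T. Benoist, C. Pellegrini, and F. Ticozzi, ``Exponential
stability of subspaces for quantum stochastic master equations,'' \emph{Ann.
Henri Poincar\'e}, vol. 18, 2017. Cited from arXiv:1512.00732.
\bibitem{Pan} Y. Pan, H. Amini, Z. Miao, J. Gough, V. Ugrinovskii, and M. R.
James, ``Heisenberg picture approach to the stability of quantum Markov
systems,'' \emph{J. Math. Phys.}, vol. 55, 062701, 2014.
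\bibitem{EPW} M. F. Emzir, I. R. Petersen, and M. J. Woolley, ``Lyapunov
stability analysis for invariant states of quantum systems,'' in \emph{Proc.
56th IEEE Conf. Decision and Control}, 2017, pp. 5505--5510. Cited from
arXiv:1707.07372.
\bibitem{EWP} M. F. Emzir, M. J. Woolley, and I. R. Petersen, ``Stability
analysis of quantum systems: A Lyapunov criterion and an invariance
principle,'' \emph{Automatica}, vol. 146, 110660, 2022. Statements and
numbering are cited from arXiv:2008.01534.
\bibitem{Winter} A. Winter, ``Coding theorem and strong converse for quantum
channels,'' \emph{IEEE Trans. Inform. Theory}, vol. 45, pp. 2481--2485, 1999.
\bibitem{MA} N. Mousset and N. H. Amini, ``Ergodic properties of quantum Markov
semigroups,'' arXiv:2509.20133, 2025.
\end{thebibliography}
\end{document}
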